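\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\wtR}{\widetilde{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Non-negative images span the shearlet space exactly when $p<6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When shearlet-based regularization is combined with a non-negativity constraint, the minimization takes place in the positive cone of a shearlet coorbit space. We ask whether this cone spans the space: is every function with $\ell^p$ shearlet coefficients a difference of two non-negative functions with $\ell^p$ shearlet coefficients? For wavelets the answer is yes for all $1\le p\le 2$.

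For planar shearlets and $1\le p<2$, we prove that the answer is yes if and only if $p<6/5$. The same threshold holds for cone-adapted shearlets and curvelets. For coorbit spaces in dimension $d$, the condition is that the conjugate exponent of $p$ exceeds $2(d^2-d+1)$. The threshold has a statistical meaning. Below it, the constraint reduces the noise term of a statistical inverse learning problem with symmetric noise by at most a fixed factor. At and above it, the reduction can be arbitrarily large, already for deconvolution.
\end{abstract}

\maketitle

\section{Introduction}

Variational reconstruction methods in X-ray tomography often use two kinds of prior knowledge at once. The attenuation is non-negative, which is a statement about its point values. It is also compressible in a directional system such as shearlets, which is a statement about oscillating averages. Each prior is well understood separately, but little is known about how they fit together.

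Bubba and Ratti~\cite{BR} combine the two in statistical inverse learning, where $f^\dag$ is estimated from $N$ noisy values of $Af^\dag$ at random design points $\mathbf u$. They take for $X$ the functions in a shearlet coorbit space supported in the unit square, and consider the penalties
\[
R(f)=\tfrac1p\norm{f}_X^p,\qquad \wtR(f)=R(f)+\iota_+(f),\qquad 1<p<2.
\]
Here $\iota_+$ is zero on the cone $X^+=\{f\in X: f\ge0\}$ and infinite elsewhere. They obtain the same convergence rates for both. In the constrained case, their proof measures the back-projected noise $Y=A_{\mathbf u}^*\epsilon_N$ with the convex conjugate $R^\star$, although the conjugate of the actual penalty is the smaller functional $\wtR^\star$. It is natural to ask how much is lost:
\[
\textbf{(noise problem)}\quad \textit{is }\ \E[R^\star(Y)]\le C\,\E[\wtR^\star(Y)]\ \textit{ for every } A \textit{ and all symmetric noise?}
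\]
The constrained penalty tests the noise against non-negative images only. The noise problem therefore leads to a question about the space itself:
\[
\textbf{(positivity problem)}\quad \textit{is }\ X=X^+-X^+\,?
\]

We solve both problems for uniform weights, the choice made in the experiments and in the $\Gamma$-convergence analysis of~\cite{BR}. In the plane, both answers are positive for $p<6/5$ and negative for $6/5\le p<2$. In particular, the exponents $1.01$ and $1.1$ used in~\cite{BR} lie on one side of the threshold, while $4/3$ and $3/2$ lie on the other. For $p=2$ the space is $L^2$ and the answer is positive again, so the good exponents do not form an interval.

\subsection{Related research}
For isotropic spaces, the identity $X=X^+-X^+$ is known as the \emph{positivity property}. It holds for Besov spaces with $p\ge1$ and positive smoothness, hence for the wavelet counterpart of our spaces; see Triebel~\cite[section 3.3]{Tr}. Ponce and Spector~\cite{PS} proved it for the Sobolev spaces $W^{k,1}$. In Besov spaces of smoothness $0<s<1+1/p$ one can even use the positive and negative parts of $f$, by the work of Bourdaud and Meyer~\cite{BM} and Oswald~\cite{Os}. These are the closest results to ours. Our positive result borrows the idea behind the Besov case, which is to dominate each oscillating atom by a non-negative one.

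Shearlet coorbit spaces were introduced in~\cite{DKST,DST}, on the basis of~\cite{FG}, and are described in the frequency domain in~\cite{FV}. Their curvelet and cone-adapted relatives are studied in~\cite{BN,LMN}. The criteria for atomic decompositions in~\cite{Fu,VP} require vanishing moments, which a non-negative atom cannot have. Anisotropic Gaussians can reproduce curvelet approximation rates~\cite{EHR}, but through combinations with signs. We know of no earlier result on the positivity property for these spaces, for any $p<2$. The link between shearlets and the Radon transform that we exploit is known in other forms; see~\cite{BDDO}.

On the statistical side, the term $\E[R^\star(Y)]$ comes from~\cite{BBHR}, on which~\cite{BR} builds. More recent work gives minimax rates for $\ell^1$ penalties~\cite{ABHR} and treats non-reflexive spaces~\cite{JR}. Those papers concern rates of convergence, while our question concerns the effect of the constraint.

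\subsection{Our contribution}
For $d\ge 2$ set
\[
q_d=2(d^2-d+1),\qquad p_d=\frac{q_d}{q_d-1},\qquad\text{so that}\quad p_2=\frac65,\quad p_3=\frac{14}{13}.
\]
\begin{itemize}
\item Theorem~\ref{thm:main} is the main result. For $1\le p<2$, the shearlet coorbit space on $\R^d$ has the positivity property if and only if $p<p_d$. For $1<p<2$ the same is true on the unit cube. When $p\ge p_d$, a generic element has no non-negative majorant in the space.
\item Theorem~\ref{thm:noise} solves the noise problem, with the same threshold. Corollary~\ref{cor:bregman} translates this into a comparison of expected Bregman distances.
\item Theorem~\ref{thm:cone} gives the threshold $6/5$ for cone-adapted shearlets and curvelets. The phenomenon is therefore not caused by the preferred direction of the shearlet group.
\item Proposition~\ref{prop:clip} shows that $f\mapsto\max(f,0)$ leaves the coorbit space for every $p<2$. Even below the threshold, the obvious decomposition of $f$ fails.
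\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:stage} fixes the notation and relates shearlet norms to sinograms. Section~\ref{sec:clip} deals with the positive part. Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the threshold, and the main theorems are assembled in subsection~\ref{ssec:main}. Cone-adapted systems are the subject of section~\ref{sec:cone}, and section~\ref{sec:outlook} lists open questions. Appendix~\ref{app} contains the passage from $\R^d$ to the cube.

\section{Setting the stage}\label{sec:stage}

\subsection{Notation and function spaces}
Functions of the space variable are real-valued. We write $n=d-1$, $x=(x_1,x')\in\R\times\R^n$ and $\Omega=[0,1]^d$, and $q$ is the conjugate exponent of $p$. The \emph{spectrum} of $f$ is the support of $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. We denote by $\Sch$ the Schwartz space, and by $\Sch_0$ the Schwartz functions whose spectrum is a compact subset of $\{\xi_1\ne0\}$. For $g$ on $\R^k$ we put $D_\eta g=\eta^{-k}g(\cdot/\eta)$.

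The shearlet group $\bbS$ consists of the triples $z=(a,s,t)\in(0,\infty)\times\R^n\times\R^d$, with left Haar measure $dz=a^{-d-1}da\,ds\,dt$. As in~\cite{BR}, it acts unitarily on $L^2(\R^d)$ by
\[
f_z(x)=a^{-1+\frac1{2d}}\,f\Big(\frac{x_1-t_1-s\cdot(x'-t')}{a},\frac{x'-t'}{a^{1/d}}\Big).
\]
Plancherel's theorem gives
\begin{equation}\label{eq:adm}
\int_{\bbS}|\langle f,\varphi_z\rangle|^2dz=c_\varphi\norm f_2^2,\qquad c_\varphi=\int_{\xi_1>0}|\hat\varphi(\xi)|^2\,\xi_1^{-d}\,d\xi .
\end{equation}
Hence the synthesis operator $T_\varphi F=\int F(z)\varphi_z\,dz$ has norm $c_\varphi^{1/2}$ from $L^2(\bbS)$ to $L^2(\R^d)$.

Fix $\psi(x)=h(x_1)w(x')\in\Sch_0$ with $h,w$ even and $c_\psi=1$. Write $h_a=D_ah$ and $Wf(z)=\langle f,\psi_z\rangle$, so that $T_\psi Wf=f$. For $1\le p\le2$ let
\[
X_p=\{f\in L^2(\R^d): \norm f_{X_p}:=\norm{Wf}_{L^p(\bbS)}<\infty\},
\]
and let $X_p(\Omega)$ be the closed subspace of functions supported in $\Omega$. Then $X_p$ is the coorbit space $\mathscr{SC}_{p,1}$ (negative $a$ only duplicate the atoms), and for $d=2$ the space $X_p(\Omega)$ is the space $X$ of~\cite{BR}. We use the following standard facts~\cite{FG,DKST,DST,FV}.
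\begin{itemize}
\item[(X1)] $X_p$ is a Banach space, and $X_p\hookrightarrow X_r\hookrightarrow X_2=L^2$ for $p\le r\le 2$. Each map $f\mapsto f_z$ is an isometry of $X_p$. Any other nonzero window in $\Sch_0$ gives an equivalent norm.
\item[(X2)] $T_\psi:L^p(\bbS)\to X_p$ is bounded. Consequently $\Sch_0$ is dense in $X_p$, and $\norm g_{X_p^*}\simeq\norm{Wg}_q$ for $g\in L^2$.
\end{itemize}
Our theorems are unaffected by passing to an equivalent norm. They therefore apply to the $\ell^p$-norm of the coefficients in a shearlet Banach frame, which is the norm used in~\cite{BR}.

\subsection{The statistical model}
Let $X$ be $X_p$ or $X_p(\Omega)$, with $1<p<2$, and let $V$ be a separable Hilbert space. A \emph{problem with symmetric noise} consists of a measurable, uniformly bounded family of operators $A_u:X\to V$, and data
\[
A_{u_i}f^\dag+\delta\epsilon_i,\qquad i=1,\dots,N.
\]
The design points $u_i$ are i.i.d. The $\epsilon_i$ are i.i.d., symmetric, independent of the design, and have finite $q$-th moment. The back-projected noise is $Y=\frac1N\sum_iA_{u_i}^*\epsilon_i$. By homogeneity,
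\begin{equation}\label{eq:conj}
R^\star(Y)=\tfrac1q\norm Y_{X^*}^q,\qquad \wtR^\star(Y)=\tfrac1q\norm Y_+^q,\qquad
\norm Y_+:=\sup_{f\in X^+,\ \norm f_X\le1}\langle Y,f\rangle .
\end{equation}

Let $\Prob$ be the set of probability densities in $C_c^\infty(\R^d)$. In a \emph{deconvolution problem}, $V=\R$ and $A_uf=\langle v(\cdot-u),f\rangle$ with $v\in C_c^\infty(\R^d)$, the design has a density $\rho\in\Prob$, and the $\epsilon_i$ are random signs.

\subsection{Two preliminary results}
For $f\in X_p$ define
\[
M(f)=\inf\{\norm g_{X_p}: g\in X_p,\ g\ge|f|\}\in[0,\infty].
\]
Since $f=\frac12(g+f)-\frac12(g-f)$, we have $f\in X_p^+-X_p^+$ if and only if $M(f)<\infty$.

\begin{lemma}\label{lem:baire}
$M$ is lower semicontinuous on $X_p$. If $M$ is finite on a non-meagre subset of a closed subspace, then $M(f)\lesssim\norm f_{X_p}$ on that subspace.
\end{lemma}
\begin{proof}
Let $f_k\to f$ and $g_k\ge|f_k|$, with $\norm{g_k}_{X_p}\le C$. A subsequence of $(g_k)$ converges weakly in $L^2$ to some $g\ge|f|$. Along it $Wg_k\to Wg$ pointwise, so $\norm g_{X_p}\le C$ by Fatou's lemma. Thus the sets $\{M\le k\}$ are closed. They are also convex and symmetric. Under the hypothesis, one of them has an interior point in the subspace, and hence contains a ball of the subspace centered at $0$.
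\end{proof}

Next we introduce the Radon transform in slope and offset coordinates, together with the exponent that governs the whole paper:
\[
Lg(s,b)=\int_{\R^n}g(b+s\cdot x',x')\,dx',\qquad \sigma(r)=\frac1{2d}\Big(\frac{q_d}r-1\Big),\quad 1\le r\le\infty .
\]
Note that $\sigma(q)<0$ exactly when $p<p_d$. Convolutions with $h_a$ always act on the offset $b$.

Let $w_{a,\tau}(x')=w(a^{-1/d}x'-\tau)$. With $b=t_1-s\cdot t'$ and $\tau=a^{-1/d}t'$ we have $Wf(z)=a^{1/(2d)}\big(L(w_{a,\tau}f)*h_a\big)(s,b)$. Therefore, for $1\le r<\infty$,
\begin{equation}\label{eq:local}
\norm{Wf}_r^r=\int_0^\infty\!\!\int_{\R^n}\norm{L(w_{a,\tau}f)*h_a}_{L^r(ds\,db)}^r\,d\tau\;a^{-r\sigma(r)}\frac{da}a .
\end{equation}
The window disappears from this formula when $f$ is compressed in $x'$. For an invertible $n\times n$ matrix $E$, put $g^E(x)=g(x_1,E^{-1}x')$.

\begin{lemma}\label{lem:zoom}
Let $1\le r<\infty$. The quantity $|\det E|^{1-r}\norm{Wg^E}_r^r$ is bounded uniformly for $\norm E\le1$ and $g$ in a bounded subset of $\Sch$. As $E\to0$, it converges to
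\[
\norm w_r^r\int_0^\infty\norm{Lg*h_a}_{L^r(ds\,db)}^r\;a^{-r\sigma(r)}\frac{da}a .
\]
\end{lemma}
\begin{proof}
We have $\partial_bLg=L\partial_1g$ and $s\,\partial_bLg=-L\nabla_{x'}g$. Moreover, $h$ has Schwartz primitives of every order, and $\norm{Lg(s,\cdot)}_1\le\norm g_1$. Integration by parts and Young's inequality give, for every integer $l\ge0$,
\begin{equation}\label{eq:decay}
\norm{Lg(s,\cdot)*h_a}_r\lesssim a^{\frac1r-1}\min(1,a)^l\Big(1+\frac{|s|}a\Big)^{-d}\max_{i\le l,\,|\beta|\le d}\norm{\partial_1^i\partial_{x'}^\beta g}_1 .
\end{equation}
Since $L(g^E)(s,b)=|\det E|\,Lg(E^Ts,b)$, the quantity in the statement equals the right-hand side of~\eqref{eq:local} with $w_{a,\tau}f$ replaced by $w(a^{-1/d}Ex'-\tau)g(x)$. For this function, the maximum in~\eqref{eq:decay} is at most $C(1+1/a)^2(1+|\tau|)^{-d}$.

We thus have a majorant that does not depend on $E$. Its integral in $s$ and $\tau$ is at most $Ca^{d-r-r\sigma(r)}\min(1,a)^{(l-2)r}$. This is integrable against $da/a$ for large $l$, because
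\[
d-r-r\sigma(r)=1-\tfrac1d-r\big(1-\tfrac1{2d}\big)<0 .
\]
The uniform bound follows, and the limit follows by dominated convergence.
\end{proof}

Taking $r=1$ and $E=I$ shows that $\Sch\hookrightarrow X_1$. Together with (X2), this implies that $C_c^\infty(\R^d)$ is dense in $X_p$.

\section{Warm-up: taking the positive part}\label{sec:clip}

The first candidate for a decomposition is $f=f_+-f_-$, where $f_\pm=\max(\pm f,0)$. It fails because two families of $k$ shearlets can have about $k^2$ crossings, and the positive part records all of them.

\begin{proposition}\label{prop:clip}
Let $1\le p<r<4p/(p+2)$. There is $f\in X_p(\Omega)$ with $f_+\notin X_r$. In particular, $X_p$ is not closed under $f\mapsto f_+$ for any $p<2$.
\end{proposition}
\begin{proof}
Fix $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac13,\frac23]^d$. For large $k$ and $1\le i,j\le k$, let
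\[
F_i(x)=\varphi(x_1-i,x'),\qquad G_j(x)=\varphi(x_1-kx_2-j,x'),\qquad H_{ij}=\min(F_i,G_j).
\]
With independent random signs, put $F=\sum\epsilon_iF_i$ and $G=\sum\epsilon'_jG_j$. Both have $X_1$-norm $O(k)$ and $L^2$-norm $O(k^{1/2})$, hence $X_p$-norm $O(k^{1/p})$. Moreover,
\[
H:=\tfrac12\big(|F+G|-|F-G|\big)=\sum_{i,j}\epsilon_i\epsilon_j'H_{ij}.
\]
The $H_{ij}$ have disjoint supports of measure at most $1/k$. If $k/3+1\le i-j\le 2k/3-1$, then $H_{ij}=1$ on a set of measure $\gtrsim1/k$. Thus $\norm H_2^2=\sum\norm{H_{ij}}_2^2\simeq k$, and
\[
\sum_{i,j}|WH_{ij}(z)|^2\le k^{-1}\norm{\psi_z}_\infty\norm{\psi_z}_1\lesssim k^{-1}\qquad\text{for all }z.
\]
Let $r'>2$ be the conjugate of $r$. Khintchine's inequality, applied in both sets of signs, yields
\[
\E\norm{WH}_{r'}^{r'}\lesssim\int\Big(\sum_{i,j}|WH_{ij}|^2\Big)^{r'/2}dz\lesssim k^{2-r'/2}.
\]
Fix signs for which this bound holds. Then one of the functions $F\pm G$, call it $f^k$, satisfies
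\[
\big|\langle|f^k|,H\rangle\big|\ge\norm H_2^2\gtrsim k^{\frac2r-\frac12}\norm{WH}_{r'} .
\]

These estimates are invariant under the group. For $k=2^l$ with $l$ large, we may therefore move the constructions into disjoint subcubes of $\Omega$. Set $f=\sum_ll^{-2}2^{-l/p}f^{2^l}\in X_p(\Omega)$. Testing $|f|$ against the $l$-th function $H$ gives $\norm{W|f|}_r\gtrsim l^{-2}2^{l(2/r-1/2-1/p)}$, which is unbounded. So $|f|=2f_+-f$ is not in $X_r$, whereas $f$ is.
\end{proof}

\section{Non-negative atoms come into play}\label{sec:below}

Below the threshold, the synthesis operator is bounded without any vanishing moments.

\begin{proposition}\label{prop:synth}
Let $1\le p<p_d$, and let $\varphi\in\Sch$ have compact spectrum. Then $T_\varphi$ extends to a bounded operator from $L^p(\bbS)$ to $X_p$.
\end{proposition}
\begin{proof}
Choose an even $\chi\in C_c^\infty(\R)$ that equals $1$ near $0$ and satisfies $\chi(\xi_1)\hat\varphi=\hat\varphi$. For $k\ge0$ define
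\begin{equation}\label{eq:pieces}
\widehat{\varphi^{\ge k}}(\xi)=\chi(2^k\xi_1)\hat\varphi(\xi),\qquad \varphi^k=\varphi^{\ge k}-\varphi^{\ge k+1}.
\end{equation}
Then $\varphi=\sum_k\varphi^k$ in $L^2$. Also $\varphi^{\ge k}(x)=2^{-k}\Phi_k(2^{-k}x_1,x')$, where the functions $\hat\Phi_k(\xi)=\chi(\xi_1)\hat\varphi(2^{-k}\xi_1,\xi')$ are bounded in $\Sch$.

The group element $(2^{-k},0,0)$ maps $\varphi^{\ge k}$ to $2^{-k/(2d)}\Phi_k(x_1,2^{k/d}x')$. Lemma~\ref{lem:zoom} with $r=1$ gives $\norm{\varphi^k}_{X_1}\lesssim2^{-k/(2d)}$, and so
\[
\norm{WT_{\varphi^k}F}_1\lesssim2^{-k/(2d)}\norm F_1 .
\]
On the spectrum of $\varphi^k$ we have $|\xi_1|\simeq2^{-k}$ and $|\xi'|\lesssim1$. By~\eqref{eq:adm},
\[
\norm{WT_{\varphi^k}F}_2\lesssim2^{kn/2}\norm F_2 .
\]
Since $\frac2q\cdot\frac n2-(1-\frac2q)\frac1{2d}=\sigma(q)$, the Riesz--Thorin theorem yields
\begin{equation}\label{eq:Tk}
\norm{T_{\varphi^k}F}_{X_p}\lesssim2^{k\sigma(q)}\norm F_p .
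\end{equation}
These bounds are summable because $\sigma(q)<0$. For bounded $F$ with compact support we have $T_\varphi F=\sum_kT_{\varphi^k}F$ in $L^2$, and such $F$ are dense in $L^p(\bbS)$.
\end{proof}

Every Schwartz function is dominated by a Schwartz function with compact spectrum. Indeed, if $\varphi_0\ge\mathbf 1_\Omega$ is of the latter kind, then
\begin{equation}\label{eq:major}
|\psi|\le\varphi:=\sum_{k\in\Z^d}\Big(\sup_{k+\Omega}|\psi|\Big)\varphi_0(\cdot-k).
\end{equation}

\begin{proposition}\label{prop:pos}
Let $X=X_p$ with $1\le p<p_d$, or $X=X_p(\Omega)$ with $1<p<p_d$. For every $f\in X$ there is $g\in X$ with $g\ge|f|$ and $\norm g_X\lesssim\norm f_X$.
\end{proposition}
\begin{proof}
Take $\varphi$ from~\eqref{eq:major}. For bounded $F$ with compact support, $|T_\psi F|\le T_\varphi|F|$ pointwise. By proposition~\ref{prop:synth}, this inequality extends to all $F\in L^p(\bbS)$. Hence $g=T_\varphi|Wf|$ works in $X_p$. If $f$ is supported in $\Omega$, we replace $g$ by $\mathbf 1_\Omega\,g$ and use proposition~\ref{prop:cube}, which applies since $p_d<d/(d-1)$.
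\end{proof}

\section{At and beyond the threshold}\label{sec:above}

The divergence of the bounds~\eqref{eq:Tk} for $p\ge p_d$ does not exclude a better choice of majorant: they also diverge for $p=2$, where $|f|$ itself is a majorant. To rule out all choices we argue by duality.

Until subsection~\ref{ssec:main} we fix $2<q\le q_d$ and write $\sigma=\sigma(q)\ge0$. Given a deconvolution problem and $\bar v\in C_c^\infty$ with $|v|\le\bar v$, set
\begin{equation}\label{eq:YZ}
Y=\frac1N\sum_{i=1}^N\epsilon_i\,v(\cdot-u_i),\qquad Z=\frac1N\sum_{i=1}^N\bar v(\cdot-u_i).
\end{equation}
Although $|Y|\le Z$, we shall see that $WY$ can be much larger than $WZ$ in $L^q$.

\subsection{Sinograms of random superpositions}
Let $d\theta$ be normalized surface measure on the sphere $S^n$. Let $\Rad_\theta g(b)$ be the integral of $g$ over the hyperplane $\{x\cdot\theta=b\}$, and write $\langle s\rangle=(1+|s|^2)^{1/2}$. For $r\in\{2,q\}$ define
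\begin{equation}\label{eq:bracket}
\begin{aligned}
[g]_r^q&=\int_0^\infty\!\!\int_{\R^n}\langle s\rangle^{1-q/r}\,\norm{Lg(s,\cdot)*h_a}_r^q\,ds\;a^{-\sigma q}\frac{da}a\\
&=\int_0^\infty\!\!\int_{S^n}\norm{\Rad_\theta g*h_a}_r^q\,d\nu(\theta)\;a^{-\sigma q}\frac{da}a .
\end{aligned}
\end{equation}
The second line follows from $Lg(s,\cdot)=D_{\langle s\rangle}\Rad_\theta g$ with $\theta=(1,-s)/\langle s\rangle$, and from $ds=c\langle s\rangle^dd\theta$. The measure is $d\nu=c\,(\theta_1)_+^\kappa\,d\theta$, with $\kappa=(q-2)(1-\frac1{2d})$. We only use that it is finite.

The limit in lemma~\ref{lem:zoom} with $r=q$ is a multiple of $[g]_q^q$. The next lemma shows that random superposition of many small copies of $g$ replaces $[g]_q$ by $[g]_2$.

\begin{lemma}\label{lem:cloud}
Let $g\in C_c^\infty$, $\rho\in\Prob$, $m>0$ and $\eta=m/N$. Define $Y,Z$ by~\eqref{eq:YZ} with both kernels equal to $D_\eta g$. Fix $\theta$ and $a$, and put $K=\Rad_\theta g*h_a$. Then
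\begin{align}
\E\norm{\Rad_\theta(Z-\E Z)*h_{\eta a}}_q^q&\le C_q\Big(m^{-q/2}\norm{\Rad_\theta\rho}_{q/2}^{q/2}\norm K_2^q+m^{1-q}\norm K_q^q\Big),\label{eq:up}\\
\liminf_{N\to\infty}\E\norm{\Rad_\theta Y*h_{\eta a}}_q^q&\ge m^{-q/2}\norm{\Rad_\theta\rho}_{q/2}^{q/2}\norm K_2^q .\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Fix $b$ and let $\zeta_i=N^{-1}(D_\eta K)(b-\theta\cdot u_i)$. The two functions in the statement take at $b$ the values $\sum(\zeta_i-\E\zeta_i)$ and $\sum\epsilon_i\zeta_i$. For $r\in\{2,q\}$,
\[
\sum_i\E|\zeta_i|^r=m^{1-r}\big(\Rad_\theta\rho*D_\eta(|K|^r)\big)(b).
\]
Rosenthal's inequality~\cite{Ro} gives
\[
\E\Big|\sum(\zeta_i-\E\zeta_i)\Big|^q\le C_q\Big(\Big(\sum\E\zeta_i^2\Big)^{q/2}+\sum\E|\zeta_i|^q\Big).
\]
Integrating in $b$ and using Young's inequality, we obtain~\eqref{eq:up}. By Jensen's inequality, $\E|\sum\epsilon_i\zeta_i|^q\ge(\sum\E\zeta_i^2)^{q/2}$. Since $\Rad_\theta\rho*D_\eta(K^2)\to\norm K_2^2\,\Rad_\theta\rho$ in $L^{q/2}$, we obtain~\eqref{eq:low}.
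\end{proof}

\subsection{A pair of kernels}
The advantage of $[\,\cdot\,]_2$ is that a single modulation can make it much larger.

\begin{lemma}\label{lem:pair}
For every $C>0$ there are $v,\bar v\in C_c^\infty$ with $|v|\le\bar v$ and $[v]_2>C[\bar v]_2>0$.
\end{lemma}
\begin{proof}
Fix a probability density $\Phi\in C_c^\infty(\R^n)$. For a nonzero $U\ge0$ in $C_c^\infty(\R)$ and $k\ge1$, let
\[
\bar v(x)=U(x_1)\,k^n\Phi(kx'),\qquad v(x)=\bar v(x)\cos(kx_1).
\]
The Fourier transform of $Lv(s,\cdot)$ is $\frac12\big(\hat U(\xi-k)+\hat U(\xi+k)\big)\hat\Phi(-s\xi/k)$. By Plancherel's theorem,
\[
\lim_{k\to\infty}\norm{Lv(s,\cdot)*h_{a/k}}_2^2=\tfrac12\norm U_2^2\,|\hat\Phi(s)|^2\,|\hat h(a)|^2 .
\]
Fatou's lemma then gives a constant $c>0$, independent of $U$, such that
\begin{equation}\label{eq:vlow}
\liminf_{k\to\infty}k^{-\sigma}[v]_2\ge c\norm U_2 .
\end{equation}

Suppose first that $\sigma>0$, and fix any $U$. Because
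\[
\sigma q-\big(d-\tfrac q2\big)=\big(\tfrac q2-1\big)\big(1-\tfrac1d\big)>0,
\]
we can choose $\gamma$ with $\max(0,d-\frac q2)<\gamma<\sigma q$. In particular $\gamma<dq$. We have $L\bar v(s,\cdot)=L(U\otimes\Phi)(s/k,\cdot)$, and
\[
\Big(1+\frac{|s|}{ka}\Big)^{-dq}\le k^\gamma\max(1,a)^\gamma\langle s\rangle^{-\gamma}.
\]
Hence~\eqref{eq:decay}, with $r=2$ and $l$ large, yields
\[
[\bar v]_2^q\lesssim k^\gamma\int_{\R^n}\langle s\rangle^{1-\frac q2-\gamma}ds\int_0^\infty\min(1,a)^{lq}\max(1,a)^\gamma a^{-\frac q2-\sigma q}\,\frac{da}a\lesssim k^\gamma .
\]
As $\gamma<\sigma q$, the claim follows from~\eqref{eq:vlow} for large $k$.

Now let $\sigma=0$. Then $q/2=d^2-d+1>d$, so $\langle s\rangle^{1-q/2}$ is integrable on $\R^n$. Each $L\bar v(s,\cdot)$ is the convolution of $U$ with a probability measure. Therefore, uniformly in $k$ and $U$,
\[
[\bar v]_2^q\lesssim\int_0^\infty\norm{U*h_a}_2^q\,\frac{da}a .
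\]
Take $U=\sum_{j=1}^J2^{j/2}\phi(2^j\cdot)$, with a fixed nonzero $\phi\ge0$ in $C_c^\infty(\R)$. The summands are non-negative, so $\norm U_2\gtrsim J^{1/2}$. On the other hand,
\[
\norm{U*h_a}_2\le\sum_{j=1}^J\norm{\phi*h_{2^ja}}_2\lesssim\sum_{j=1}^J\min\big(2^ja,(2^ja)^{-1/2}\big).
\]
The last sum is bounded, and its integral against $da/a$ is $O(J)$. Thus $[\bar v]_2\lesssim J^{1/q}$. Since $q>2$, it suffices to take $J$ large and then $k$ large in~\eqref{eq:vlow}.
\end{proof}

\subsection{Reaching the case $p=p_d$}
When $\sigma>0$, the mean $\E Z$ becomes negligible as the kernels shrink. When $\sigma=0$ it does not, and the design density must be chosen as well. For $\rho\in\Prob$ let
\[
\omega(\rho)=\int_{S^n}\norm{\Rad_\theta\rho}_{q/2}^{q/2}\,d\theta,\qquad
B(\rho)=\int_0^\infty\!\!\int_{S^n}\norm{\Rad_\theta\rho*h_a}_q^q\,d\theta\,\frac{da}a .
\]
The first quantity governs the fluctuations in lemma~\ref{lem:cloud}, and the second governs the mean. We use $B$ for signed functions too. It is finite on $C_c^\infty$ because, for $g\in C_c^\infty$ and uniformly in $\theta$,
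\begin{equation}\label{eq:simple}
\norm{\Rad_\theta g*h_a}_r\lesssim\min(a,a^{1/r-1}),\qquad r\in\{2,q\}.
\end{equation}

\begin{lemma}\label{lem:design}
If $q\ge6$, the ratio $\omega(\rho)/(1+B(\rho))$ is unbounded on $\Prob$.
\end{lemma}
\begin{proof}
The idea is that resampling $\rho$ increases the squared $L^2$-norm of its sinogram much more than it increases $B$.

Suppose that $\omega\le C(1+B)$ on $\Prob$, and set $I(\rho)=\int\norm{\Rad_\theta\rho}_2^2\,d\theta$. Jensen's inequality for the probability measure $\Rad_\theta\rho(b)\,db\,d\theta$ gives $I^{q/2-1}\le\omega$. As $q\ge6$, we get $I\lesssim(1+B)^{1/2}$. Hence $\Lambda=B-I$ has a finite infimum $\Lambda_0$ on $\Prob$. Moreover, $B$ is bounded on $\{\Lambda\le\Lambda_0+1\}$, so $\omega\le\omega_0$ there for some constant $\omega_0$.

Take $\rho$ in this set. Fix $\phi\in\Prob$, and let $Z$ be as in lemma~\ref{lem:cloud} with $g=\phi$. Every realization of $Z$ belongs to $\Prob$, and $\E Z=\rho*D_\eta\phi$. Since $I$ is quadratic and $I(D_\eta\phi)=I(\phi)/\eta$,
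\begin{equation}\label{eq:Igain}
\E I(Z)=\Big(1-\frac1N\Big)I(\rho*D_\eta\phi)+\frac{I(\phi)}m\longrightarrow I(\rho)+\frac{I(\phi)}m\qquad(N\to\infty).
\end{equation}

Split $B=B_>+B_<$ according to whether $a>\sqrt\eta$ or not. By Young's inequality, $B_>(\E Z)\le B(\rho)$ and $B_<(\E Z)\le B_<(\rho)\to0$. By~\eqref{eq:simple}, the right-hand side of~\eqref{eq:up} is integrable against $d\theta\,da/a$. Its integral over $a>\eta^{-1/2}$ bounds $\E B_>(Z-\E Z)$, which therefore tends to $0$. Its full integral bounds $\E B_<(Z-\E Z)$. Applying Minkowski's inequality to each of the two parts separately, we obtain
\begin{equation}\label{eq:Bloss}
\limsup_{N\to\infty}\E B(Z)\le B(\rho)+C_\phi\big(\omega_0m^{-q/2}+m^{1-q}\big).
\end{equation}

Choose $m$, independently of $\rho$, so large that the last term is at most $c:=I(\phi)/(2m)$. Then~\eqref{eq:Igain} and~\eqref{eq:Bloss} give
\[
\Lambda_0\le\limsup_{N\to\infty}\E\Lambda(Z)\le\Lambda(\rho)-c .
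\]
This is false when $\Lambda(\rho)$ is close enough to $\Lambda_0$.
\end{proof}

We can now combine the three lemmas.

\begin{proposition}\label{prop:neg}
Let $2<q\le q_d$. There is no constant $C$ such that
\begin{equation}\label{eq:H}
\E\norm{WY}_q^q\le C\,\E\norm{WZ}_q^q
\end{equation}
holds for all $N$, all $\rho\in\Prob$ and all kernels $|v|\le\bar v$ in~\eqref{eq:YZ}.
\end{proposition}
\begin{proof}
Assume~\eqref{eq:H}. The pair $(Y^E,Z^E)$ is again of the form~\eqref{eq:YZ}, and for a fixed problem all realizations of $Y$ and $Z$ lie in a bounded subset of $\Sch$. Letting $E\to0$, lemma~\ref{lem:zoom} and dominated convergence give $\E[Y]_q^q\le C\,\E[Z]_q^q$.

Apply this to the kernels $D_\eta v$ and $D_\eta\bar v$, with $\eta=m/N$. By Young's inequality,
\[
[Z]_q\le[Z-\E Z]_q+\norm{\bar v}_1[\rho]_q .
\]
In the second line of~\eqref{eq:bracket} for $Y$ and for $Z-\E Z$, substitute $\eta a$ for $a$. Multiply the inequality by $m^{q/2}\eta^{\sigma q}$ and let $N\to\infty$. On the left we use~\eqref{eq:low} and Fatou's lemma, and on the right we use~\eqref{eq:up}. The term containing $[\rho]_q$ carries the factor $\eta^{\sigma q}$, so it vanishes in the limit unless $\sigma=0$.

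Finally, average the resulting inequality over all rotations of $\rho$, keeping the kernels fixed. This turns $\norm{\Rad_\theta\rho}_{q/2}^{q/2}$ into $\omega(\rho)$ and, when $\sigma=0$, turns $[\rho]_q^q$ into $\nu(S^n)B(\rho)$. We arrive at
\begin{equation}\label{eq:key}
\omega(\rho)[v]_2^q\le C_0\Big(\omega(\rho)[\bar v]_2^q+m^{1-q/2}[\bar v]_q^q+\mathbf 1_{\{\sigma=0\}}\,m^{q/2}\norm{\bar v}_1^q\,B(\rho)\Big),
\end{equation}
where $C_0$ is independent of $\rho$, $m$, $v$ and $\bar v$.

By lemma~\ref{lem:pair}, fix kernels with $[v]_2^q>2C_0[\bar v]_2^q>0$. Note that $[\bar v]_q<\infty$ by lemma~\ref{lem:zoom}. If $\sigma>0$, letting $m\to\infty$ in~\eqref{eq:key} gives a contradiction. If $\sigma=0$, taking $m=1$ gives $\omega(\rho)\lesssim1+B(\rho)$ on $\Prob$. This contradicts lemma~\ref{lem:design}, since $q=q_d\ge6$.
\end{proof}

\subsection{The main results}\label{ssec:main}

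\begin{theorem}\label{thm:noise}
Let $1<p<2$, and let $X$ be $X_p$ or $X_p(\Omega)$.
\begin{itemize}
\item[(i)] If $p<p_d$, there is $c>0$, depending only on $X$, such that every problem with symmetric noise satisfies
\[
c\,\E[R^\star(Y)]\le\E[\wtR^\star(Y)]\le\E[R^\star(Y)] .
\]
\item[(ii)] If $p\ge p_d$, then for every $c>0$ there are a deconvolution problem and a sample size $N$ such that $\E[\wtR^\star(Y)]<c\,\E[R^\star(Y)]$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By proposition~\ref{prop:pos}, each $f\in X$ is a difference of two elements of $X^+$ of norm $\lesssim\norm f_X$. Hence $\norm Y_{X^*}\lesssim\norm Y_++\norm{-Y}_+$. Since $Y$ and $-Y$ have the same law, the claim follows from~\eqref{eq:conj}.

(ii) Suppose that $\E\norm Y_{X^*}^q\lesssim\E\norm Y_+^q$ for all deconvolution problems and all $N$. For $f\ge0$ we have $\langle Y,f\rangle\le\langle Z,f\rangle\le\norm{WZ}_q\norm{Wf}_p$. Thus $\E\norm Y_{X^*}^q\lesssim\E\norm{WZ}_q^q$.

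Let $z_k=(1/k,0,t_0)$, where $t_0$ is the center of $\Omega$. The pair $(Y_{z_k},Z_{z_k})$ is again of the form~\eqref{eq:YZ}, and $\norm{WZ_{z_k}}_q=\norm{WZ}_q$. For $f\in C_c^\infty$, the function $f_{z_k}$ is supported in $\Omega$ when $k$ is large. By the density of $C_c^\infty$ and (X2),
\[
\liminf_{k\to\infty}\norm{Y_{z_k}}_{X^*}\gtrsim\norm{WY}_q .
\]
Fatou's lemma now yields~\eqref{eq:H}, contradicting proposition~\ref{prop:neg}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X=X_p$ with $1\le p<2$, or $X=X_p(\Omega)$ with $1<p<2$. Then
\[
X=X^+-X^+\quad\Longleftrightarrow\quad p<p_d .
\]
If $p<p_d$, both non-negative parts of $f$ can be chosen with norm $\lesssim\norm f_X$. If $p\ge p_d$, the functions $f\in X$ that satisfy $|f|\le g$ for some $g\in X_p$ form a meagre subset of $X$.
\end{theorem}
\begin{proof}
For $p<p_d$ this is proposition~\ref{prop:pos}. Let $p\ge p_d$ and suppose that the set in question is not meagre. By lemma~\ref{lem:baire}, $M(f)\lesssim\norm f_{X_p}$ on $X$. Since $M(f_z)=M(f)$, this bound holds on $C_c^\infty(\R^d)$. By lower semicontinuity it holds on all of $X_p$. The proof of theorem~\ref{thm:noise}(i) then applies to $X_p$, contradicting part (ii).
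\end{proof}

The two noise terms are the exact leading terms of the reconstruction error for an empty object. Let $f_{\alpha,N}^\delta$ minimize
\[
\frac1{2N}\sum_{i=1}^N\norm{A_{u_i}(f-f^\dag)-\delta\epsilon_i}_V^2+\alpha R(f)
\]
over $X$, and let $\tilde f_{\alpha,N}^\delta$ minimize it over $X^+$. Let $D_R$ be the symmetric Bregman distance, as in~\cite{BR}. By homogeneity, $D_R(f,0)=\norm f_X^p$.

\begin{corollary}\label{cor:bregman}
Let $1<p<2$ and $f^\dag=0$, and fix $\alpha>0$. For every problem with symmetric noise in which $Y$ is not almost surely zero,
\[
\lim_{\delta\to0}\frac{\E[D_R(\tilde f_{\alpha,N}^\delta,f^\dag)]}{\E[D_R(f_{\alpha,N}^\delta,f^\dag)]}=\frac{\E[\wtR^\star(Y)]}{\E[R^\star(Y)]}.
\]
The infimum of this limit over all such problems is positive if and only if $p<p_d$.
\end{corollary}
\begin{proof}
Write $\tilde f_{\alpha,N}^\delta=(\delta/\alpha)^{q-1}g$ and $\varepsilon=\delta^{q-2}\alpha^{1-q}$, which tends to $0$ with $\delta$. Let $Q(g)=\frac1N\sum\norm{A_{u_i}g}_V^2$. Then $g$ minimizes $\frac\varepsilon2Q(g)-\langle Y,g\rangle+\wtR(g)$, and the minimum tends to $-\wtR^\star(Y)$.

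Optimality along the ray through $g$ gives $\varepsilon Q(g)+\norm g_X^p=\langle Y,g\rangle$. So $\norm g_X^p\le\norm Y_{X^*}^q$, and the minimum equals $-\frac1q\norm g_X^p-\frac\varepsilon2Q(g)$. By dominated convergence,
\[
(\alpha/\delta)^q\,\E[D_R(\tilde f_{\alpha,N}^\delta,0)]=\E\norm g_X^p\longrightarrow q\,\E[\wtR^\star(Y)].
\]
The same argument applies without the constraint. The last assertion is theorem~\ref{thm:noise}.
\end{proof}

\section{Moving to cone-adapted shearlets}\label{sec:cone}

Numerical implementations usually rely on cone-adapted systems. Let $d=2$. Cover the frequency plane, with bounded overlap, by a disc and by symmetric radial tiles $Q$ of size $\simeq2^j\times2^{j/2}$ at distance $\simeq2^j$ from the origin, $j\ge0$. Let $(\chi_Q)$ be an adapted smooth partition of unity, and let $\Cp\subset L^2$ be the space with norm
\begin{equation}\label{eq:Cp}
\norm f_{\Cp}^p=\sum_Q|Q|^{1-p/2}\norm{\chi_Q(D)f}_p^p .
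\end{equation}
This is the space of functions with $\ell^p$ coefficients in a band-limited curvelet frame or cone-adapted shearlet frame~\cite{BN,LMN}. It is invariant under exchanging $x_1$ and $x_2$. Lemma~\ref{lem:baire} holds for $\Cp$ with the same proof.

By~\cite[theorems 37 and 43]{FV}, the norm of $X_p$ is equivalent to the expression~\eqref{eq:Cp} formed with the tiles $\{|\xi_1|\simeq2^j,\ |\xi_2-l2^{-j/2}\xi_1|\lesssim2^{j/2}\}$, $j,l\in\Z$. Consider the cone $\Gamma_K=\{|\xi_2|\le K|\xi_1|,\ |\xi_1|\ge1/K\}$. Within it, each tile of either covering meets boundedly many tiles of the other, all of comparable area. Hence, with constants depending on $K$,
\begin{equation}\label{eq:equiv}
\norm f_{\Cp}\simeq\norm f_{X_p}\qquad\text{if $f$ has spectrum in }\Gamma_K .
\end{equation}

\begin{theorem}\label{thm:cone}
Let $1\le p<2$. Then $\Cp=\Cp^+-\Cp^+$ if and only if $p<6/5$.
\end{theorem}
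\begin{proof}
By grouping the tiles, split each $f\in\Cp$ as $f_0+f_1+f_2$, with $\norm{f_i}_{\Cp}\lesssim\norm f_{\Cp}$. Here $f_0$ has spectrum in a fixed disc, $f_1$ in $\Gamma_2$, and $f_2$ in the mirror image of $\Gamma_2$. We arrange that $\hat f_1=\hat f$ on $\Gamma_1$ outside the disc.

\emph{Sufficiency.} Let $p<6/5$. We have $f_0=f_0*\phi$ for a fixed $\phi\in\Sch$. Dominating $\phi$ as in~\eqref{eq:major} and convolving with $|f_0|$ gives a band-limited majorant in $L^p$, hence in $\Cp$. By symmetry, it remains to treat $f_1$.

By~\eqref{eq:equiv}, $F=|Wf_1|$ belongs to $L^p(\bbS)$. It is supported in $\{a\le K,\ |s|\le K\}$ for a fixed $K$. We know that $|f_1|\le T_\varphi F$, with $\varphi$ from~\eqref{eq:major}, and we claim that $\norm{T_\varphi F}_{\Cp}\lesssim\norm F_p$. By truncation we may assume that $F$ has compact support. For $j\ge0$ let $F_j$ be its restriction to $4^{-j-1}K<a\le4^{-j}K$. With the notation~\eqref{eq:pieces},
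\[
T_\varphi F=\sum_{k\ge0}T_{\varphi^k}\Big(\sum_{j>k}F_j\Big)+\sum_{j\ge0}G_j,\qquad G_j=T_{\varphi^{\ge j}}F_j .
\]

Let $z\in\supp F_j$ with $j>k$. On the spectrum of $(\varphi^k)_z$ we have $|\xi_1|\simeq2^{2j-k}\ge2^j$ and $|\xi_2+s\xi_1|\lesssim2^j$. This spectrum lies in a fixed cone $\Gamma_{K'}$, so~\eqref{eq:equiv} and~\eqref{eq:Tk} bound the first sum.

For the second sum, $(\varphi^{\ge j})_z$ is bounded by $C2^{j/2}(1+2^j|x-t|)^{-3}$. The relevant pairs $(a,s)$ form a set of $a^{-3}da\,ds$-measure $O(2^{4j})$. The inequalities of Young and H\"older give
\[
\norm{G_j}_p\lesssim2^{-3j/2+4j/q}\norm F_p .
\]
The spectrum of $G_j$ lies in $\{|\xi|\lesssim2^j\}$, which meets $O(2^{j/2})$ tiles, each of area $O(2^{3j/2})$. Interpolating between $p=1$ and $p=2$, the sum of $\norm{\chi_Q(D)G_j}_p^p$ over these tiles is $\lesssim2^{j(2-p)/2}\norm{G_j}_p^p$. Therefore
\[
\norm{G_j}_{\Cp}\lesssim2^{\frac{5j}2(\frac1p-\frac12)}\norm{G_j}_p\lesssim2^{j(\frac3{2q}-\frac14)}\norm F_p,
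\]
which is summable since $q>6$.

\emph{Necessity.} Suppose that $\Cp=\Cp^+-\Cp^+$. Let $f\in\Sch_0$ and $z_k=(1/k,0,0)$. For large $k$, the spectrum of $f_{z_k}$ lies in $\Gamma_1$. By lemma~\ref{lem:baire} and~\eqref{eq:equiv}, there are $g^k\ge|f_{z_k}|$ with $\norm{g^k}_{\Cp}\lesssim\norm f_{X_p}$. Along a subsequence, $(g^k)_{z_k^{-1}}$ converges weakly in $L^2$ to some $g\ge|f|$.

For fixed $z$ and large $k$, the spectrum of $\psi_{z_kz}$ lies in $\Gamma_1$ and outside the disc. Hence $Wg(z)=\lim_kW(g^k)_1(z_kz)$, where $(g^k)_1$ is the part of $g^k$ in the splitting above. By Fatou's lemma, left invariance and~\eqref{eq:equiv}, $\norm g_{X_p}\lesssim\norm f_{X_p}$. So $M\lesssim\norm\cdot_{X_p}$ on $\Sch_0$, and by lower semicontinuity on $X_p$. Theorem~\ref{thm:main} forces $p<6/5$.
\end{proof}

\section{Discussion and outlook}\label{sec:outlook}

For wavelet penalties, non-negative test images detect symmetric noise as well as arbitrary ones, up to a constant. For planar shearlet penalties with $p<2$, this remains true precisely when $p<6/5$. The reason is visible in lemma~\ref{lem:zoom}: on compressed objects, the dual shearlet norm becomes a Besov norm of the sinogram, and its smoothness $\sigma(q)$ changes sign at the threshold.

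Theorem~\ref{thm:noise}(ii) concerns constants that are uniform over forward operators. It does not improve the exponents in the convergence rates of~\cite{BR} for a fixed operator, and its examples are convolutions. We do not know whether a similar gain occurs for tomographic measurements as the detector is refined. Three further questions remain open here: how fast the best constant in $M(f)\le C\norm f_{X_p}$ grows with the number of scales when $p\ge p_d$, what happens for non-uniform weights, and whether the cone of $X_1(\Omega)$ spans that space without enlarging the cube.

\appendix
\section{Restricting to the unit cube}\label{app}

We prove the multiplier result used in proposition~\ref{prop:pos}. The first step concerns smooth cutoffs.

\begin{lemma}\label{lem:slab}
Let $\chi$ and $\tilde h$ range over bounded subsets of $\Sch(\R)$. Uniformly over all affine functions $\ell$ on $\R^d$,
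\[
\norm{(\chi\circ\ell)\,(\tilde h\otimes w)}_{X_1}\lesssim(1+|\partial_1\ell|)^{-1/(2d)} .
\]
\end{lemma}
\begin{proof}
Write $\ell(x)=\ell_1x_1+\ell'\cdot x'+c$. Suppose first that $|\ell_1|\le1$. We show that $\norm{(\chi\circ\ell)\Psi}_{X_1}\lesssim1$ for $\Psi$ in any bounded subset of $\Sch(\R^d)$. If $|\ell'|\le1$, the product is bounded in $\Sch$. Otherwise let $e=\ell'/|\ell'|$, and let $E$ contract the direction $e$ by the factor $1/|\ell'|$ and fix $e^\perp$. The product is then a translate of $g^E$, where
\[
g(x)=\chi(\ell_1x_1+e\cdot x')\,\Psi\big(x_1,Ex'-ce/|\ell'|\big).
\]
The second factor decays in $x_1$ and along $e^\perp$, and the first then gives decay along $e$. So $g$ is bounded in $\Sch$, and lemma~\ref{lem:zoom} applies.

If $|\ell_1|>1$, put $a=1/|\ell_1|$. For a suitable $z=(a,s,t)$ and $c'\in\R$, the product equals $a^{1-1/(2d)}G_z$, where
\[
G(x)=\chi(\pm x_1)\,w(a^{1/d}x')\,\tilde h(ax_1+a^{1/d}s\cdot x'+c').
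\]
Split $G$ by a smooth partition of unity in $x'$ adapted to the lattice $\Z^n$. The first case applies to a translate of each piece, with $\tilde h$ in the role of $\chi$. Hence
\[
\norm G_{X_1}\lesssim\sum_{k\in\Z^n}(1+a^{1/d}|k|)^{-d}\lesssim a^{-n/d}.
\]
It remains to note that $1-\frac1{2d}-\frac nd=\frac1{2d}$.
\end{proof}

\begin{proposition}\label{prop:cube}
If $1<p<d/(d-1)$, multiplication by $\mathbf 1_\Omega$ is bounded on $X_p$.
\end{proposition}
\begin{proof}
By translation invariance and density, it suffices to bound multiplication by each $\sign x_i$ on $\Sch_0$. If $g\in\Sch_0$, then $Lg$ is a Schwartz function with compact support in $s$, because its Fourier transform in $b$ is $\hat g(\xi,-s\xi)$.

\emph{The variables $x'$.} Let $\mathcal F_1$ be the Fourier transform in $x_1$. Then
\[
Lg(s,b)=\frac1{2\pi}\iint e^{i\xi(b+s\cdot x')}\mathcal F_1g(\xi,x')\,d\xi\,dx'.
\]
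Since $\sign x_i=\sign\xi\,\sign(\xi x_i)$, multiplying $g$ by $\sign x_i$ with $i\ge2$ applies, up to sign, two one-dimensional Hilbert transforms to $Lg$. This multiplication commutes with $w_{a,\tau}$ and with convolution in $x_1$. The bound follows from~\eqref{eq:local}.

\emph{The variable $x_1$: an estimate for sinograms.} Let $S$ denote multiplication by $\sign x_1$, and $\mathcal H$ the Hilbert transform. A change of variables gives, for $g\in\Sch_0$ and $x_1\neq0$,
\[
\mathcal H_{x_1}Sg(x)=\frac1\pi\,\mathrm{p.v.}\!\int g(\lambda x_1,x')\,\frac{\sign\lambda}{1-\lambda}\,d\lambda .
\]
The truncated integrals are $O\big((1+|\log|x_1||)(1+|x'|)^{-d}\big)$, so we may apply $L$ under the integral when $s\ne0$. Differentiating $n$ times in $b$, we get
\[
\mathcal H_b\,\partial_b^nL(Sg)(s,b)=\frac1\pi\,\mathrm{p.v.}\!\int(\partial_b^nLg)(\lambda s,\lambda b)\,\frac{\lambda^n\sign\lambda}{1-\lambda}\,d\lambda .
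\]
On each line through the origin of $(s,b)$-space, with coordinate $y$, the right-hand side is the operator $G\mapsto y^{-n}\mathcal H(y^n\sign(y)G)$. The Hilbert transform is bounded on $L^p(|y|^\beta dy)$ for $-1<\beta<p-1$, and $\beta=n(1-p)$ lies in this range. So the operator is bounded on $L^p(|y|^ndy)$, and polar coordinates give
\begin{equation}\label{eq:sign}
\norm{\partial_b^nL(Sg)}_p\lesssim\norm{\partial_b^nLg}_p .
\end{equation}

\emph{The main term.} Let $\phi\in\Sch(\R)$ have integral $1$ and spectrum in $[-\frac14,\frac14]$, and put $S_j(x)=(\sign*\phi)(2^jx_1)$. Averaging~\eqref{eq:sign} over translations in $x_1$ shows that it holds for every $S_j$, with a uniform constant. Let $f=\sum_j\Delta_jf$ be a Littlewood--Paley decomposition with $2^{j-1}\le|\xi_1|\le2^{j+1}$ on the $j$-th piece, and set
\[
Pf=\sum_{j\in\Z}S_j\Delta_jf .
\]
The $j$-th term has spectrum in $2^{j-2}\le|\xi_1|\le2^{j+2}$, so $P$ is bounded on $L^2$. For $f\in\Sch_0$, estimate~\eqref{eq:sign} and Bernstein's inequalities in $b$ give
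\[
\norm{L(w_{a,\tau}S_j\Delta_jf)}_p\lesssim\norm{L(w_{a,\tau}\Delta_jf)}_p .
\]
For each $a$, only the indices with $2^ja\simeq1$ contribute to~\eqref{eq:local} for $Pf$. For these, the right-hand side is $\lesssim\norm{L(w_{a,\tau}f)*D_ah^\sharp}_p$, where $\widehat{h^\sharp}\in C_c^\infty(\R\setminus\{0\})$ is even and equals $1$ on a large enough annulus. By (X1), the window $h^\sharp\otimes w$ gives an equivalent norm. Thus $P$ is bounded on $X_p$.

\emph{The remainder.} The operator $S-P$ is bounded on $L^2$. We have $S-S_j=\sum_{i\ge j}\chi(2^ix_1)$ almost everywhere, with $\chi=S_1-S_0\in\Sch(\R)$. For $z=(a,s,t)$, the function $\Delta_j\psi_z$ vanishes unless $2^ja\simeq1$. In that case it equals $(\tilde h\otimes w)_z$, with $\tilde h$ in a bounded subset of $\Sch(\R)$. By group invariance and lemma~\ref{lem:slab},
\[
\norm{\chi(2^ix_1)\Delta_j\psi_z}_{X_1}\lesssim2^{-(i-j)/(2d)} .
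\]
Summing over $i\ge j$ and the relevant $j$, we get $\sup_z\norm{(S-P)\psi_z}_{X_1}<\infty$. Therefore $W(S-P)T_\psi$ is bounded on $L^1(\bbS)$ and on $L^2(\bbS)$, and so on $L^p(\bbS)$. Since $f=T_\psi Wf$, the operator $S-P$ is bounded on $X_p$.
\end{proof}

\end{document}
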